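# Recurrent Neural Networks are Rate-Optimal Approximators of Intermittently Expanding Systems with Stochastic Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how large a recurrent neural network (RNN) must be to follow an open dynamical system with unbounded stochastic inputs for all time. The system need not be a contraction. It is enough that it is Lipschitz, forgets its state exponentially fast, and keeps perturbations bounded in a moment of some order $\gamma>0$. Suppose that state and input have total dimension $d$ and bounded $p$-th moments, and let $\gamma\le q<p$ with $q\ge1$. Then $N$ neurons with any squashing activation and a hidden state of dimension $3\le D\le N$ achieve $L^q$ error $(ND)^{-\rho/d}$, up to logarithms, where $1/q=\rho/\gamma+(1-\rho)/p$. The inputs must either satisfy a mild non-concentration condition or be dithered. We prove a matching lower bound for piecewise polynomial activations with arbitrary weights, and we apply the rate to finite dimensional filters.**

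***Index Terms*—Recurrent neural networks, Stochastic inputs, Optimal approximation rate, Contraction on average, Finite dimensional filter.**

## I. Introduction

Schäfer and Zimmermann [1] showed that RNNs in state space form approximate open dynamical systems over a finite horizon. Chen, Tao, Xu and Yau [2, Theorem 3] extended this to an infinite horizon and unbounded random inputs. They assume uniform integrability, a uniformly continuous output map, and a Lipschitz transition that contracts the state for every input. They conclude that the asymptotic $L^1$ error can be made arbitrarily small.

Their theorem gives no bound on the size of the network. It also excludes systems that are stable only on average. In such a system a rare run of inputs can magnify a small error enormously, so that only low moments of the magnification stay bounded. This effect is familiar from Kesten's work on random recursions [3]. We show that these systems are still approximable at a polynomial rate, and we find the exponent.

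Other results for unbounded random inputs are also qualitative. Gonon and Ortega [4] approximate causal functionals of stationary inputs. Bishop [5] and Bishop and Bonilla [6] treat stationary inputs under exponential contraction in the same moment in which the error is measured. Size bounds are known for stable differential equations with bounded inputs [7], for functionals with suitable integral representations [8], for Lipschitz fading memory classes with bounded inputs [9], and for neural observers [10]. The recent papers [11], [12] study how a fixed RNN approximates a static function as its running time grows. To our knowledge, no optimal rate was known in the setting of [2], and no rate was known when errors are controlled only in a lower moment.

This paper makes three contributions.

- We replace contraction by stability in a moment of any order $\gamma>0$, and prove the time-uniform $L^q$ rate $(ND)^{-\rho/d}$ up to logarithms (Theorem 1). The architecture is that of [2], and the inputs may be dependent and nonstationary.
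- We construct a single system on which this rate cannot be improved at any network size, for piecewise polynomial activations (Theorem 2). Hence there is a transition at $\gamma=q$. If $\gamma=q$, heavy tails do not affect the exponent. If $\gamma<q$, expansion and tails lower it together.
- We obtain a rate for the excess mean square error of RNN based finite dimensional filters (FDFs).

The bound is new even for contractions. Inserting the feedforward rate of Lemma 1 into the proof of [2] gives about $\varepsilon^{-dp/(p-1)}$ threshold neurons for accuracy $\varepsilon$. Theorem 1 needs about $\varepsilon^{-d}$ neurons with three hidden coordinates, and about $\varepsilon^{-d/2}$ when $D=N$.

Several of our tools have earlier sources. The telescoping error expansion is used in [5], [7]. Square-root savings in neurons go back to simulations of binary automata [13], [14]. Those simulations take several network steps per symbol, whereas we have one step for each real-valued input. Lemma 4 adapts random features [15]. The lower bound uses the counting method of [16], in the spirit of [17].

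Section II collects the tools. Section III proves the upper bound and Section IV the lower bound. Section V treats filtering, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $x^i$ for the coordinates of $x$. Put $\|X\|_a=(\mathbb E|X|^a)^{1/a}$ for $a>0$, with the usual meaning for $a=\infty$. For every $a>0$,
$$\|X_1+\dots+X_t\|_a\le t^{1+1/a}\max_i\|X_i\|_a. \tag{1}$$
The operator $\mathcal T_K$ clips each coordinate to $[-K,K]$. Floors and residues act on coordinates. The positive constants $c,C$ may change from line to line. Given a resolution parameter $n$, the notation $U\lesssim V$ means $U\le C(\log n)^CV$.

### B. Networks

A *$\kappa$-layer* is a map $x\mapsto\sum_i c_i\kappa(v_i(x))$ with affine functions $v_i$ and vector coefficients $c_i$. Each $\kappa\circ v_i$ is a *neuron*. A *squashing function* is a nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$. *Threshold* layers use $H(t)=\mathbb 1_{t\ge0}$.

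**Definition 1** (cf. [2, Definition 8]). *The class $RNN_{N,D}(\kappa)$ consists of the systems*
$$\tilde s_k=\bar\eta(\mathcal T_{K^s}\tilde s_{k-1},\mathcal T_{K^\alpha}\alpha_k),\qquad \tilde\beta_k=\bar\xi(\mathcal T_{K^s}\tilde s_k),$$
*where $\tilde s_k\in\mathbb R^D$, $K^s,K^\alpha>0$, and $\bar\eta,\bar\xi$ are $\kappa$-layers with at most $N$ neurons in total.*

We use two known results.

**Lemma 1** ([18, Corollary 2], with $k=0$, $s=1$, $p=\infty$). *A Lipschitz function $f$ on $\mathbb R^d$ is approximated within $1/m$ on $[-2,2]^d$ by a threshold layer with at most $Cm^d$ neurons. Here $C$ depends only on $d$ and on bounds for $|f(0)|$ and the Lipschitz constant.*

The cited estimate holds almost everywhere on a larger ball. To obtain it everywhere, choose a direction transverse to all the hyperplanes. Using $H(v)=1-H(-v)$ a.e., orient each neuron to increase in that direction, and take one-sided limits.

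**Lemma 2** ([19], [20]). *A list of $J$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables has at most $(8eJ\Delta)^W$ sign patterns in $\{-,0,+\}^J$.*

### C. Two lemmas on threshold neurons

**Lemma 3.** *Let $g$ be an affine map taking integer vector values on a bounded set, and let $v$ be an affine function. On that set, $\mathbb 1_{g=0}H(v)$ is a difference of two threshold neurons.*

*Proof.* Take an integer $M_0>\sup|g|$. The integer $g'=\sum_i(M_0)^ig^i$ vanishes exactly when $g=0$. For $M>\sup|v|$, the required difference is $H(Mg'+v)-H(g'-1)$. □

The next lemma allows a pair of neurons to store a whole table of bits. It is proved in the Appendix.

**Lemma 4.** *Let $d\ge2$ and $m\ge m_0(d)$. There is a list of at most $Cm^d\log^3m$ threshold neurons on $\mathbb R^d$ with the following property. Suppose that the points of $V\subset[-m,m]^d$ have mutual distances at least $\log m$, and let $S\subset V$. Then some linear combination $g$ of the listed neurons satisfies*
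$$|g(x)|>\tfrac12\ \text{ if }\operatorname{dist}(x,S)\le2,\qquad |g(x)|<\tfrac12\ \text{ if }\operatorname{dist}(x,V\setminus S)\le2 .$$

## III. Approximation Rate of RNN with Stochastic Inputs

### A. Open dynamical systems

Consider
$$s_k=\eta(s_{k-1},\alpha_k),\qquad \beta_k=\xi(s_k),\qquad k\ge1, \tag{2}$$
where $\alpha_k\in\mathbb R^{r_1}$, $s_k\in\mathbb R^{r_2}$ and $\beta_k\in\mathbb R^{r_3}$. Put $d=r_1+r_2$. Inputs and states are adapted to a filtration $(\mathscr F_k)_{k\ge0}$. Let $\varphi_{j,k}(s)$ be the state at time $k$ when (2) is started from $s$ at time $j$.

Fix $1\le q<p\le\infty$ and $0<\gamma\le q$, and set
$$\rho=\frac{1/q-1/p}{1/\gamma-1/p}\in(0,1]. \tag{3}$$
Let $L\ge1$ and $0<\lambda<1$.

**Assumption 1.** *The maps $\eta,\xi$ are $L$-Lipschitz, and $\|s_k\|_p,\|\alpha_k\|_p\le L$ for all $k$.*

**Assumption 2.** *For all $j\le k$ and $s,s'\in\mathbb R^{r_2}$,*
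$$\mathbb E\big[|\varphi_{j,k}(s)-\varphi_{j,k}(s')|^\gamma\mid\mathscr F_j\big]\le L^\gamma|s-s'|^\gamma .$$

**Assumption 3.** *For all $j\le k$, $\ \mathbb E\min\{1,|s_k-\varphi_{j,k}(0)|\}\le L\lambda^{k-j}$.*

Assumption 2 extends to $\mathscr F_j$-measurable $s,s'$ by countably valued approximation and Fatou's lemma. The last assumption is needed only when the inputs are not dithered.

**Assumption 4.** *For each $w\ne0$ and almost every $t\in\mathbb R$, $\ \sup_k\mathbb P(|w\cdot\alpha_k-t|\le\theta)\to0$ as $\theta\downarrow0$.*

In this section, constants depend only on $r_1,r_2,r_3,p,q,\gamma,L,\lambda$. Assumption 1 implies $|\eta(0,0)|\le C$. We take $\xi(0)=0$, since a constant output costs one neuron.

### B. Rounded orbits

Let $n$ be a large integer. Put $T=\lceil\log^2n\rceil$ and $B=Ln^{\gamma/(p-\gamma)}$, with $B=L$ if $p=\infty$.

For inputs $\alpha'_1,\alpha'_2,\dots$ we define a floating-point version of (2). Start from $z_0=0$ and $R_0=1$. Let $R_t\ge R_{t-1}$ be the least power of two for which
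$$x_t:=(z_{t-1},\alpha'_t)/R_t\in[-1,1)^d,$$
and set
$$a_t=\lfloor nx_t\rfloor,\qquad z_t=\eta(R_ta_t/n). \tag{4}$$

**Lemma 5.** *Let Assumptions 1–3 hold. Let $\alpha'_t=\alpha_{j+t}+\zeta$, where $j\ge0$ and $\zeta$ is deterministic with $|\zeta|\le1/n$. Then*
$$\mathbb P(R_{2T}>2^T)\lesssim2^{-\gamma T},\qquad \|s_{j+t}-\mathcal T_Bz_t\|_q\lesssim n^{-\rho}\quad(T\le t\le2T).$$

*Proof.* Write $R=R_{2T}$, $\phi_t=\varphi_{j,j+t}(0)$ and $z_i^*=\eta(z_{i-1},\alpha_{j+i})$. Both $z_i$ and $z_i^*$ are $\mathscr F_{j+i}$-measurable, and $|z_i-z_i^*|\le2LR_i/n$. Moreover,
$$z_t-\phi_t=\sum_{i=1}^t\big[\varphi_{j+i,j+t}(z_i)-\varphi_{j+i,j+t}(z_i^*)\big].$$
Assumption 2 and (1) give $\|z_t-\phi_t\|_\gamma\lesssim\|R\|_\gamma/n$ for $t\le2T$. Also $\|\phi_t-s_{j+t}\|_\gamma\le L\|s_j\|_\gamma$, so $\|\phi_t\|_\gamma\le C$.

Since $R\le2\max_{t\le 2T}\max\{1,|z_{t-1}|,|\alpha'_t|\}$, it follows that $\|R\|_\gamma\lesssim1+\|R\|_\gamma/n$. This norm is finite because $\eta$ grows at most linearly. For large $n$ we conclude that
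$$\|R\|_\gamma\lesssim1,\qquad\|z_t-\phi_t\|_\gamma\lesssim1/n .$$
Markov's inequality gives the first claim.

For the second claim, we add the three estimates
$$\begin{aligned}
\|s_{j+t}-\mathcal T_Bs_{j+t}\|_q&\le L^{p/q}B^{1-p/q}=Ln^{-\rho},\\
\|\mathcal T_Bs_{j+t}-\mathcal T_B\phi_t\|_q&\le2B(L\lambda^T)^{1/q}\lesssim1/n,\\
\|\mathcal T_B\phi_t-\mathcal T_Bz_t\|_q&\le(2B)^{1-\gamma/q}\|z_t-\phi_t\|_\gamma^{\gamma/q}\lesssim n^{-\rho}.
\end{aligned}$$
Here we used $\rho=\gamma(p-q)/(q(p-\gamma))$. If $p=\infty$, the first norm vanishes and $\rho=\gamma/q$. □

### C. Computing rounded orbits in real time

Rounding an input takes one layer, and evaluating (4) takes another. We therefore let the hidden state describe $(z_{t-1},\alpha_t')$, and let the output layer make up the missing step.

**Lemma 6.** *There are threshold layers $F_0,F,G$ such that the register $X_1=F_0(\alpha_1')$, $X_{t+1}=F(X_t,\alpha'_{t+1})$ satisfies*
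$$|G(X_t)-\xi(\mathcal T_Bz_t)|\le1/n\qquad\text{whenever }R_t\le2^T .$$
*The coefficients of $G$ are at most $CB$. Either of the following sizes can be achieved:*

1. *$\dim X_t=1$, with $\lesssim n^d$ neurons;*
2. *$\dim X_t\lesssim m^d$, with $\lesssim m^d+(n/m)^d$ neurons, for any integer $m_0\le m\le n$.*

*Proof.* We consider only times up to which the scales lie in $\mathcal R=\{1,2,4,\dots,2^T\}$.

**Step 1: A scalar register.** Cut the line into left-closed intervals at the points $Ri/n$, where $R\in\mathcal R$ and $|i|\le n$. Form the integer vector consisting of $\log_2R_{t-1}$ and the interval indices of the $d$ coordinates of $(z_{t-1},\alpha'_t)$. This vector takes $\lesssim n^d$ values and determines $(R_t,a_t)$, hence $z_t$. Let $X_t$ be an injective linear encoding of it.

Then $X_{t+1}$ is a function of $X_t$ plus step functions of single coordinates of $\alpha'_{t+1}$. Each step function has $\lesssim n$ jumps. Any function on $J$ real points is a combination of $J$ threshold neurons, with its first value and successive differences as coefficients. This proves the first size bound.

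**Step 2: A coarse predictor.** For the second bound we need a rough value of $z_t$ without delay. By Lemma 1, choose for each $R\in\mathcal R$ a threshold layer $\hat\eta_R$ with at most $Cm^d$ neurons that is within $1/m$ of $x\mapsto\eta(Rx)/R$ on $[-2,2]^d$. Set $\hat z_0=0$ and
$$\begin{aligned}
u_t&=\lfloor mz_{t-1}/R_{t-1}\rfloor-\lfloor m\hat z_{t-1}/R_{t-1}\rfloor,\\
\hat x_t&=(\hat z_{t-1}+R_{t-1}u_t/m,\ \alpha'_t)/R_t,\\
\hat z_t&=R_t\,\hat\eta_{R_t}(\hat x_t).
\end{aligned} \tag{5}$$
The correction $u_t$ ensures $|\hat x_t-x_t|\le1/m$. Consequently, without any use of stability,
$$|\hat x_t-a_t/n|\le\frac2m,\qquad|\hat z_t-z_t|\le\frac{(2L+1)R_t}{m},\qquad|u_{t+1}|\le2L+2. \tag{6}$$

**Step 3: A wide register.** For real $y$, let $\nu(y)$ be the least integer $\nu\ge0$ with $-2^\nu\le y<2^\nu$. Applying $\nu$ to each coordinate, define the *label*
$$\ell_t=\big(\log_2R_{t-1},\ \nu(z_{t-1}),\ \nu(\alpha'_t),\ u_t\big).$$
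It determines $R_{t-1}$, $R_t$ and $u_t$. By (6), it has $\lesssim1$ possible values. For each possible label $\ell$, let $\hat x_t^{(\ell)}$ be given by the second line of (5), with these three quantities read from $\ell$.

Let $\Psi(x)$ list the neurons of Lemma 4 evaluated at $mx$, together with the neurons of all the $\hat\eta_R$ evaluated at $x$. The register $X_t$ consists of:

- the label $\ell_t$;
- for each $R\in\mathcal R$, the vector $\lfloor n(z_{t-1},\alpha_t')/R\rfloor\bmod Q$, where $Q=\lceil n\log m/m\rceil$, and where a coordinate of $(z_{t-1},\alpha_t')$ outside $[-R,R)$ is recorded as zero;
- the block $\Psi(\hat x_t^{(\ell)})$ for every possible label $\ell$.

Its dimension is $\lesssim m^d$, and it takes finitely many values. Given that $\ell_t=\ell$, the quantities $\Psi(\hat x_t)$, $\hat z_t$ and $a_t\bmod Q$ are linear functions of $X_t$.

**Step 4: The update.** Every entry of $X_{t+1}$ is a linear combination of quantities of four kinds.

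(a) *Step functions of one coordinate of $\alpha'_{t+1}$.* These need $\lesssim n$ neurons.

(b) *Entries of the new blocks.* Each has the form $\sum_\ell\mathbb 1_{\ell_t=\ell}H(v_\ell)$, with $v_\ell$ affine in $(X_t,\alpha'_{t+1})$. By Lemma 3, they need $\lesssim m^d$ neurons in total.

(c) *Coordinates of $\lfloor m\hat z_t/R_t\rfloor$.* Since $|\hat z_t|\le CR_t$, each is a combination of $O(m)$ expressions of the form in (b).

(d) *Integer functions of $(R_t,a_t)$, bounded by $Cn$.* There are $\lesssim1$ of these. After adding a constant, each has $O(\log n)$ binary digits.

To compute one such digit, fix a label $\ell$ and a residue $o\in\{0,\dots,Q-1\}^d$. The set
$$V=\{ma/n:\ a\in\{-n,\dots,n-1\}^d,\ a\equiv o\bmod Q\}$$
has mutual distances at least $\log m$. Let $S$ be the subset on which the digit equals one, at the scale specified by $\ell$. Lemma 4 and (6) give a linear function $g_{\ell,o}$ of the block indexed by $\ell$ such that the digit equals
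$$\sum_{\ell,o}\mathbb 1_{\{\ell_t=\ell,\ a_t\bmod Q=o\}}\Big[H\big(g_{\ell,o}-\tfrac12\big)+H\big(-g_{\ell,o}-\tfrac12\big)\Big].$$
Each indicator tests finitely many integer entries of $X_t$. By Lemma 3, the sum needs $\lesssim Q^d\lesssim(n/m)^d$ neurons.

Since $d\ge2$, we have $n\le m^d+(n/m)^d$, so $F$ has the stated size. The layer $F_0$ needs only constants, step functions and half-space indicators of $\alpha_1'$. Finally, $G$ computes $n^{-1}\lfloor n\xi(\mathcal T_Bz_t)\rfloor$ digit by digit as in (d). This takes $O(\log n)$ digits, with coefficients at most $CB$. □

### D. The approximation theorem

**Theorem 1** (Approximation Rate for RNN with Stochastic Inputs). *Let (2) satisfy Assumptions 1–3. Let $\kappa$ be any squashing function, and let $3\le D\le N$.*

- *If Assumption 4 holds, some network in $RNN_{N,D}(\kappa)$, started from zero, satisfies*
$$\sup_{k\ge C\log^2N}\|\beta_k-\tilde\beta_k\|_q\le C\,(ND)^{-\rho/d}(\log N)^C. \tag{7}$$
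- *Without Assumption 4, (7) holds for a network that receives $\alpha_k+\zeta$. Here the dither $\zeta$ is drawn once, uniformly from a small cube and independently of the system.*

*Proof.* For bounded $N$, a constant output suffices. For large $N$ we restart the register periodically, replace $H$ by $\kappa$, and then choose the sizes.

**Step 1: Restarts.** The hidden state is $(\tau,X,X')$, where $\tau$ counts time modulo $2T$. The register $X$ is updated by $F_0$ when $\tau=0$ and by $F$ otherwise. The register $X'$ does the same with $\tau=T$. At each time $k>2T$, exactly one register has read between $T+1$ and $2T$ inputs since its restart. The clock determines which one, and the output applies $G$ to it.

The layers $F_0$ and $F$ have finite ranges, so the hidden state lies in a fixed finite set. Choose $K^s$ to exceed the norms of these states by one, and put $K^\alpha=2^T+1$. The registers are fed $\mathcal T_{K^\alpha}\alpha_k+\zeta$, where the constant $\zeta\in[-1/n,1/n]^{r_1}$ is absorbed into the biases.

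To make a neuron $H(v)$ act only when $\tau=i$, use
$$H(M(\tau-i)+v)-H(\tau-i-1). \tag{8}$$
Here $M\ge2+\sup|v|$, with the supremum over the full truncation cubes and all such $\zeta$. We obtain a threshold RNN whose neuron count exceeds that of Lemma 6 by a factor $O(T)$.

**Step 2: Passing to $\kappa$.** On the finite state set, every preactivation has the form $w\cdot(\mathcal T_{K^\alpha}\alpha+\zeta)+b$. The pairs $(w,b)$ range over a finite set independent of $\zeta$. By Assumption 4, we can fix $\zeta$ such that, for every pair with $w\ne0$,
$$\sup_i\mathbb P\big(|w\cdot(\alpha_i+\zeta)+b|\le2\theta\big)\to0\qquad(\theta\downarrow0). \tag{9}$$

Fix $k>2T$, and suppose that the register in use has read $\alpha_{j+1},\dots,\alpha_k$. Consider the rounded orbit of Lemma 5 for this $j$. Let $E$ be the event that $R_{2T}\le2^T$ and that
$$w\cdot(\alpha_i+\zeta)+b\notin(-2\theta,0)\quad\text{for all pairs }(w,b)\text{ and all }j<i\le k .$$
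For pairs with $w=0$, this condition holds automatically when $\theta$ is small. By Lemma 5 and (9), we can fix $\theta<1/4$, independently of $k$, so that $\mathbb P(E^c)\lesssim2^{-\gamma T}$. On $E$, the inputs in this window are not truncated.

Replace each neuron $H(v)$ by $\kappa(\Lambda(v+\theta))$. If $v\notin(-2\theta,0)$ and $|v'-v|\le\theta/2$, then
$$|\kappa(\Lambda(v'+\theta))-H(v)|\le\max\{\kappa(-\Lambda\theta/2),\,1-\kappa(\Lambda\theta/2)\}. \tag{10}$$
Choose $\epsilon\in(0,1)$ so that state errors of size $\epsilon$ change preactivations by at most $\theta/2$. Then choose $\Lambda$ so large that neuron errors of size (10) produce state errors at most $\epsilon$ and output errors at most $1/n$.

By induction, the clock stays within $\epsilon$ of its exact value at all times. For $i\ne\tau$, the first neuron in (8) then has a preactivation of the correct sign and of modulus at least one, whatever the registers contain. Thus neither the other register nor any failure before the restart affects the error bounds. A second induction shows that, on $E$, the register in use is within $\epsilon$ of its exact value at times $j+1,\dots,k$.

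By Lemma 6, $|\tilde\beta_k-\xi(\mathcal T_Bz_{k-j})|\le2/n$ on $E$. Off $E$, the coefficient bound shows that this difference is $\lesssim n^dB$. Lemma 5 now gives
$$\|\beta_k-\tilde\beta_k\|_q\lesssim n^{-\rho}+n^{-1}+n^dB\,2^{-\gamma T/q}\lesssim n^{-\rho}. \tag{11}$$

For the second assertion, build the network with zero shift and feed it $\alpha_k+\zeta$, with $\zeta$ uniform on $[-1/n,1/n]^{r_1}$. Then (9) holds because $w\cdot\zeta$ has a bounded density. Lemma 5 applies conditionally on $\zeta$, so (11) follows as before.

**Step 3: Choice of sizes.** Let $\Pi$ be a sufficiently large fixed power of $\log N$. If $(D/\Pi)^{1/d}\ge m_0$, use the wide register with
$$m=\lfloor(D/\Pi)^{1/d}\rfloor,\qquad n=m\lfloor(N/\Pi)^{1/d}\rfloor .$$
Otherwise use the scalar register with $n=\lfloor(N/\Pi)^{1/d}\rfloor$, which needs three hidden coordinates.

In both cases $n\le N$, and the network has at most $N$ neurons and $D$ hidden coordinates. Also $n\ge c(ND/\Pi^2)^{1/d}$. Hence (11) implies (7). □

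**Remark 1.** *The assumptions relate to earlier ones as follows.*

- *Assumption 1 is a quantitative form of the integrability and continuity conditions in [2]. Taking $\xi$ to be the identity shows that the state $s_k$ can be read out at the same rate.*
- *The contraction condition of [2] then implies Assumptions 2 and 3 with $\gamma=q$, so that $\rho=1$.*
- *Assumption 4 holds if the inputs converge in law, and in particular if they are stationary. By the portmanteau theorem, one only has to avoid the countably many atoms of the laws of $w\cdot\alpha_k$ and of their limit. It also holds if each input contains independent additive noise with a fixed density.*

**Example 1.** *Let $s_0=0$ and $s_k=g(\alpha_k)\sin s_{k-1}+\alpha_k$, where $g$ is bounded and Lipschitz and the inputs are i.i.d. in $L^p$. Suppose that $\mathbb E\log|g(\alpha_1)|<0$. Then $\mathbb E|g(\alpha_1)|^{a}<1$ for some $a\in(0,1]$, which gives Assumption 3. Assumption 2 holds whenever $\mathbb E|g(\alpha_1)|^\gamma\le1$.*

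*For instance, let $g(\alpha_1)$ equal $4$ with probability $1/3$ and $1/4$ otherwise. The Lipschitz constant in the state has mean $3/2$, so [2] does not apply. Theorem 1 applies with $\gamma=1/2$.*

## IV. Optimality of the Rate

The exponent $\rho$ arose from an interpolation estimate for one particular network. We now show that the loss cannot be avoided by a better choice of weights.

**Theorem 2.** *Fix $r_1,r_2,r_3\ge1$ and $p,q,\gamma$ as in Section III. Consider either of the following families of networks:*

- *$\kappa$ is piecewise polynomial with finitely many pieces, and the weights are arbitrary;*
- *$\kappa$ is a Lipschitz squashing function, and weights and biases are bounded by $\exp(\log^\mu(2ND))$ for a fixed $\mu\ge1$.*

*There is one system (2), with one input process, that satisfies Assumptions 1–4 and has the following property. For all $N,D\ge1$, every network of the family in $RNN_{N,D}(\kappa)$, with initial state independent of the inputs, satisfies*
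$$\varlimsup_{k\to\infty}\|\beta_k-\tilde\beta_k\|_q\ge c\,(ND)^{-\rho/d}\big(\log(2ND)\big)^{-C}.$$

*Proof.* The system loads a random address, reads a bit stored there at a tiny amplitude, and occasionally amplifies it. In the first family, put $\mu=1$.

**Step 1: The system.** Set
$$b=2^{1/\gamma},\qquad\delta_l=b^{-l},\qquad t_l=\Big\lfloor\frac{lp}{p-\gamma}\Big\rfloor,\qquad h_l=b^{t_l-l},$$
with $t_l=l$ if $p=\infty$. By (3),
$$2^{-t_l/q}h_l\ge c\,\delta_l^\rho. \tag{12}$$

For $l\ge l_0$, with $l_0$ large, choose a set $\mathcal G_l\subset(\frac1{l+1},\frac1l)$ of at least $cb^l/l^2$ points. Require its points to be at distance at least $\delta_l$ from one another and from the endpoints. Let $M_l\le b^{ld}$ be the cardinality of $\mathcal G_l^d$.

Tables $\sigma_l:\mathcal G_l^d\to\{0,1\}$ will be chosen in Step 3. The function equal to $\delta_l\sigma_l$ on each $\mathcal G_l^d$ is 1-Lipschitz on the union of these sets. Extend it to a 1-Lipschitz function $f:\mathbb R^d\to[0,1]$.

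Let $\bar s$ have coordinates $\bar s^i=\min\{1,\max\{-s^i,0\}\}$, and let $e_1$ denote the first unit vector. Define $\xi(s)=s^1e_1$ and
$$\eta(s,\alpha)=\begin{cases}
-(\alpha^1+2,\ \bar s^1,\dots,\bar s^{r_2-1}),&-2\le\alpha^1\le-1,\\
f(\bar s,\alpha)\,e_1,&0\le\alpha^1\le1,\\
\min\{b\max\{s^1,0\},\ \alpha^1-2\}\,e_1,&\alpha^1\ge2 .
\end{cases} \tag{13}$$
Each branch is Lipschitz, and their domains are at distance at least one from each other. The first two branches are bounded by $1$ and the third by $\alpha^1-2$. Hence $\eta$ is Lipschitz on its domain, and we extend it coordinatewise to $\mathbb R^d$. Let $s_0=0$.

The input consists of independent blocks. Their levels follow a deterministic schedule in which every $l\ge l_0$ occurs infinitely often. A block of level $l$ has three stages.

1. *Loading:* $r_2$ inputs $(g-2)e_1$, with independent uniform $g\in\mathcal G_l$.
2. *Reading:* one independent uniform input from $\mathcal G_l^{r_1}$.
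3. *Amplification:* the inputs $(2+b^{i-l}I_i)e_1$ for $1\le i\le t_l$. Here $I_i$ indicates that the first $i$ of a sequence of independent fair coins are all heads.

The first two stages select a uniform address $x\in\mathcal G_l^d$. The block ends in the state $h_l\sigma_l(x)I_{t_l}e_1$.

**Step 2: The assumptions.** We use the natural filtration of the inputs. For $p<\infty$ and $i\le t_l$,
$$\mathbb E(b^{i-l}I_i)^p=b^{i(p-\gamma)-lp}\le1 .$$
For $p=\infty$ we have $b^{i-l}\le1$. This bounds both inputs and states, and gives Assumption 1.

Loading and reading steps are 1-Lipschitz in the state. An amplification step is constant if $I_i=0$ and $b$-Lipschitz otherwise. Given the past, the latter case has probability at most $1/2=b^{-\gamma}$. Successive conditioning gives Assumption 2.

If the interval $(j,k]$ contains a complete loading stage, then $\varphi_{j,k}$ is constant. Otherwise all but at most $2r_2$ of its steps are amplification steps. In that case $\varphi_{j,k}$ is nonconstant with probability at most $2^{2r_2-(k-j)}$. This gives Assumption 3.

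For each $w$, the set of all possible values of $w\cdot\alpha_k$, $k\ge1$, has countable closure. This gives Assumption 4.

**Step 3: Choice of the tables.** Consider a network with
$$ND\le M_l/l^{\mu+2}. \tag{14}$$
Feed it a block of level $l$ with address $x$ and all coins heads. Let $O(x)$ be the first coordinate of its final output. The function $O$ depends on $W\le CND$ real parameters: the weights, the biases, the truncation levels, and the hidden state at the start of the block.

We claim that there is a set of at most $\exp(CWl^{\mu+1})$ tables $\pi:\mathcal G_l^d\to\{0,1\}$ such that every $O$ satisfies, for one of them and all $x$,
$$\pi(x)=1\Rightarrow O(x)\ge h_l/4,\qquad\pi(x)=0\Rightarrow O(x)\le3h_l/4. \tag{15}$$

For the first family, unroll the network into at most $Cl$ layers, counting truncations as layers. Suppose that parameter space is partitioned so that, on each part, the first $i$ layers are polynomials of degree at most $C^i$ at every address. The branches used in the next layer are determined by the signs of at most $C(N+D)M_l$ polynomials of degree at most $C^{i+1}$. By Lemma 2, each part splits into at most $\exp(CWl)$ parts. After the last layer, the tables $\pi=H(O-h_l/2)$ therefore number at most $\exp(CWl^2)$.

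For the second family, the weights, the inputs and the hidden states at positive times are bounded by $\exp(Cl^\mu)$. The truncation levels can be capped at this bound. Thus $O(x)$ is Lipschitz in the parameters, with constant $\exp(Cl^{\mu+1})$. A parameter grid with $\exp(CWl^{\mu+1})$ points approximates every $O$ within $h_l/4$. Thresholding these approximations at $h_l/2$ proves the claim.

Taking the union over all pairs $(N,D)$ in (14) gives at most $M_l^2\exp(CM_l/l)$ tables. By Hoeffding's inequality, a uniformly random table differs from a given one at fewer than $M_l/4$ addresses with probability at most $e^{-M_l/8}$. So, for large $l_0$, we can choose each $\sigma_l$ to differ from every one of these tables at no fewer than $M_l/4$ addresses.

**Step 4: The error.** Let (14) hold, and let $k$ be the end of a block of level $l$ other than the first block. Condition on the hidden state at the start of this block. The address and the coins are independent of that state. By (15), the error is at least $h_l/4$ with conditional probability at least $2^{-t_l}/4$. Hence (12) gives
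$$\|\beta_k-\tilde\beta_k\|_q\ge c\,\delta_l^\rho,$$
and there are infinitely many such $k$.

Given $N$ and $D$, take the least $l\ge l_0$ satisfying (14). Then $l\le C\log(2ND)$ and $\delta_l^{-d}\le CND\,l^{2d+\mu+2}$. The theorem follows. □

**Remark 2.** *The exponent $1/d$ is optimal already under the contraction hypothesis of [2]. To see this, omit the amplification stage and the third branch of (13). In the first branch, halve the entries $\bar s^i$ and clip $\alpha^1+2$ to $[0,1]$. Replace the second branch by $c_0f(\Delta\bar s,\alpha)e_1$, where $\Delta=\operatorname{diag}(1,2,\dots,2^{r_2-1})$. Use these branches for $\alpha^1\le-1$ and $\alpha^1\ge0$, respectively, and blend them linearly in between. For small $c_0$, the transition is a Euclidean contraction in the state. Steps 3 and 4 then apply with $t_l=0$ and $h_l=c_0\delta_l$.*

## V. RNN Based FDFs

Let $x_k$ now denote a square integrable signal, observed through $y_k=h(x_k)+v_k$. The noise $v_k$ is independent of $x_k$ and has a fixed nondegenerate Gaussian law. Write $Y_k=(y_1,\dots,y_k)$. Following [2], an FDF is a recursion
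$$S_k=\Phi(S_{k-1},y_k),\qquad\mathbb E[x_k\mid Y_k]=\Gamma(S_k). \tag{16}$$

**Theorem 3.** *Let (16) satisfy Assumptions 1–3 with $q=2$, and put $d=\dim S_k+\dim y_k$. For every squashing function $\kappa$ and all $3\le D\le N$, some network in $RNN_{N,D}(\kappa)$ produces estimates $\hat x_k$ such that, for $k\ge C\log^2N$,*
$$\mathbb E|x_k-\hat x_k|_2^2\le\mathbb E\big|x_k-\mathbb E[x_k\mid Y_k]\big|_2^2+C(ND)^{-2\rho/d}(\log N)^C .$$

*Proof.* The observation noise gives Assumption 4, so Theorem 1 applies without dither. The estimate $\hat x_k$ is a bounded function of $Y_k$. By orthogonality, its excess mean square error equals $\mathbb E|\Gamma(S_k)-\hat x_k|_2^2$. This is bounded by a constant times the square of (7). □

## VI. Conclusion

Time-uniform approximation by RNNs holds at a polynomial rate for systems that expand intermittently and have heavy tails. For piecewise polynomial squashing functions, the optimal error is $(ND)^{-\rho/d}$ up to logarithms throughout the range $3\le D\le N$.

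Some questions remain. We have not determined the logarithmic factors, or whether the dither can be omitted when Assumption 4 fails. Our networks start from a prescribed state and store a code for $s_k$, whereas the hidden state in [2] approximates $s_k$ itself. Finally, Theorem 1 does not bound the weights, and the lower bound for smooth activations requires such a bound. Optimality for logistic networks with unrestricted weights is therefore open.

## Appendix: Proof of Lemma 4

**Step 1: A random kernel.** Let $Z\in\mathbb R^d$ have a smooth, radial, compactly supported density. With $\operatorname{sinc}t=\sin t/t$, define
$$\chi(y)=\mathbb E\big[\cos(Z\cdot y)\operatorname{sinc}(|Z|_2/2)\big],\qquad\psi(t)=\mathbb E\cos(|Z|_2t).$$
Choose the support so small that $\chi(y)\ge0.9$ for $|y|\le3$. The function $\chi$ is a Schwartz function. We have $|\psi|\le1$, and integration by parts gives $|\psi(t)|\le C/(1+|t|)$.

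Let $\omega$ be uniform on the unit sphere, and let $U$ be independent and uniform on $[0,1]$. Put
$$Y(x,v)=\psi\big(\lfloor\omega\cdot x+U\rfloor-U+\tfrac12-\omega\cdot v\big).$$
The argument of $\psi$ equals $\omega\cdot(x-v)+U'$, where $U'$ is uniform on $[-\frac12,\frac12]$ and independent of $\omega$. For $Z$ independent of $\omega$, the vector $|Z|_2\,\omega$ has the law of $Z$. Also $\mathbb P(|\omega\cdot y|\le t)\le Ct/|y|$, because $d\ge2$. Therefore
$$\mathbb EY(x,v)=\chi(x-v),\qquad\mathbb EY(x,v)^2\le\frac{C}{1+|x-v|}.$$

**Step 2: Sampling.** Let $\mathcal K$ be the average of $M=\lceil m^{d-1}\log^3m\rceil$ independent copies of $Y$. Divide $J=[-2m,2m]^d$ into cubes of side $m^{-2d}$. Their number is polynomial in $m$. Bernstein's inequality and a union bound show that, with probability at least $3/4$,
$$|\mathcal K(x,v)-\chi(x-v)|\le C\sqrt{\frac{\log m}{M(1+|x-v|)}}+\frac{C\log m}{M} \tag{17}$$
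for all cube centres $x$ and all $v\in J\cap\mathbb Z^d$.

On a given small cube, $\lfloor\omega\cdot x+U\rfloor$ is nonconstant with probability at most $Cm^{-2d}\le1/M$. By Chernoff's bound, with probability at least $3/4$, no cube has more than $C\log m$ nonconstant copies. Fix a sample with both properties. Since $|\psi|\le1$ and $\chi$ is Lipschitz, (17) then holds for all $x\in J$ with a larger constant.

Squaring and summing over $v$ gives
$$\sum_{v\in J\cap\mathbb Z^d}|\mathcal K(x,v)-\chi(x-v)|^2\le\frac{Cm^{d-1}\log m}{M}+\frac{Cm^d\log^2m}{M^2}\le\frac{C}{\log^2m}. \tag{18}$$

Our list consists of the constant neuron and the neurons $H(\omega_i\cdot x+U_i-j)$, for $i\le M$ and integers $|j|\le Cm$. On $J$, every $\mathcal K(\cdot,v)$ lies in their span.

**Step 3: Random signs.** Round the points of $V$ to $\mathbb Z^d$. They remain at mutual distances at least $\log m-1$, and it suffices to treat points $x$ with $|x-v_0|\le3$ for some $v_0\in V$. By (18) and the rapid decay of $\chi$, for large $m$,
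$$\mathcal K(x,v_0)\ge0.8,\qquad\sum_{v\in V\setminus\{v_0\}}\mathcal K(x,v)^2\le\frac C{\log^2m}.$$

Put $g(x)=\sum_{v\in S}\epsilon_v\mathcal K(x,v)$, with independent fair signs $\epsilon_v$. By Hoeffding's inequality, the terms with $v\ne v_0$ sum to more than $1/4$ in modulus with probability at most $2e^{-c\log^2m}$.

This sum depends on $x$ only through the values of the listed neurons. By Lemma 2, there are polynomially many such value patterns, and there are also polynomially many choices of $v_0$. Hence one choice of signs works for all of them. For this choice, $|g(x)|\ge0.55$ if $v_0\in S$, and $|g(x)|\le0.25$ otherwise. □

## References

[1] A. M. Schäfer and H.-G. Zimmermann, "Recurrent neural networks are universal approximators," *Int. J. Neural Syst.*, vol. 17, pp. 253–263, 2007.

[2] X. Chen, Y. Tao, W. Xu, and S. S.-T. Yau, "Recurrent neural networks are universal approximators with stochastic inputs," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, pp. 7992–8006, 2023.

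[3] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, pp. 207–248, 1973.

[4] L. Gonon and J.-P. Ortega, "Reservoir computing universality with stochastic inputs," arXiv:1807.02621.

[5] A. N. Bishop, "Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks," arXiv:2211.08018.

[6] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *AISTATS*, 2023.

[7] J. Hanson and M. Raginsky, "Universal simulation of stable dynamical systems by recurrent neural nets," in *Learning for Dynamics and Control*, 2020.

[8] L. Gonon, L. Grigoryeva, and J.-P. Ortega, "Approximation bounds for random neural networks and reservoir systems," arXiv:2002.05933.

[9] Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250.

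[10] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, "Provable state estimation with recurrent models," arXiv:2611.09217.

[11] V. Abadie, C. Hutter, and H. Bölcskei, "Recurrent neural networks approximate continuous functions," arXiv:2606.20325.

[12] "Optimal all-time approximation and width separation in fixed ReLU recurrences," arXiv:2612.30035.

[13] B. G. Horne and D. R. Hush, "Bounds on the complexity of recurrent neural network implementations of finite state machines," in *NIPS*, 1993, pp. 359–366.

[14] P. Indyk, "Optimal simulation of automata by neural nets," in *STACS*, 1995.

[15] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *NIPS*, 2007.

[16] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, vol. 10, pp. 2159–2173, 1998.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Netw.*, vol. 94, pp. 103–114, 2017.

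[18] T. Mao, J. W. Siegel, and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996.

[19] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[20] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, pp. 573–577, 1993.
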